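# Guaranteed Capacity of Generalized Single-Hidden Layer Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized single-hidden layer feedforward network (GSLFN) with $L$ hidden nodes and affine output weights can learn $L(n+1)$ samples in general position in $\mathbf R^n$, provided that the samples are fixed before the nodes are drawn. We determine how much of this capacity one fixed hidden layer can guarantee for *all* inputs in general position. For logistic nodes, the best guarantee is exactly $L+\max\{L,n\}$. The same upper bound holds with probability one for random nodes with any non-polynomial real-analytic activation, and no real-analytic hidden layer exceeds it by more than a factor of two. Output weights of degree $q\ge2$ restore a gain proportional to $n$: for $L\ge 2n+2$, the best guarantee has order $qnL$ and is reached by polynomial nodes. Finally, with affine weights, the least number of real-analytic nodes that learn every set of $N\ge4$ distinct samples has order $N+n$, whereas constant weights need order $nN$.

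**Keywords:** single-hidden layer feedforward networks, polynomial output weights, hidden node numbers, general position, $k$-regular maps.

## 1 Introduction

The number of hidden nodes needed for exact learning is a basic measure of a single-hidden layer feedforward network (SLFN). In the extreme learning machine of Huang *et al.* [2], $N$ random nodes are used for $N$ samples; see Perfilieva *et al.* [3] for corrections to its theory. Wang *et al.* [1] replaced the constant output weights by affine functions of the $n$ inputs, and stated that $L$ random nodes then learn $L(n+1)$ samples with probability one. Some geometric hypothesis is needed, since collinear inputs give rank at most $2L$. For generic inputs and non-polynomial analytic activations, Madden and Thrampoulidis [4] proved that matrices of this type have full rank.

In these results, the exceptional hidden parameters depend on the samples. For standard SLFNs, a hidden layer that works for all sets of $N$ distinct inputs is called an $N$-regular map. Mairhuber's theorem [5] shows that $N$ continuous nodes do not suffice when $n,N\ge2$. Boltyanskii *et al.* [6] proved that $(n+1)\lfloor N/2\rfloor$ nodes are necessary, and Chisholm [7] obtained a stronger bound for large $N$ when $n$ is a power of two. Buczyński *et al.* [8] constructed layers with $(n+1)(N-1)$ nodes, and the results of Amir *et al.* [9] show that $O(nN)$ generic sigmoidal nodes suffice. However, these lower bounds do not produce failing inputs in general position, and the constructions make no use of polynomial output weights. To our knowledge, the corresponding questions for GSLFNs have not been settled.

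In this paper, we ask whether the capacity $L(n+1)$ of [1] can be improved to a guarantee for all inputs in general position. For logistic nodes, the optimal guarantee is only $L+\max\{L,n\}$, and nodes sharing one input weight vector attain it (Theorems 1 and 2). Arbitrary analytic nodes gain at most a factor of two, and the factor tends to one as $L/n$ tends to zero or infinity (Theorem 3). The collapse does not extend to higher degrees: quadratic weights with suitable polynomial nodes guarantee order $nL$ samples once $L\ge2n+2$ (Theorem 4). For arbitrary distinct inputs, $N+n-1$ polynomial nodes with affine weights suffice, which is optimal up to a constant factor for $N\ge4$ (Theorem 5).

## 2 Preliminaries

Throughout, $n\ge2$, and a *hidden layer* is a real-analytic map $\mathbf g=[g_1,\dots,g_L]^{\mathrm T}:\mathbf R^n\to\mathbf R^L$. Different outputs are learned independently, so we consider one output. A GSLFN of degree $q$ computes
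$$F(\mathbf x)=\sum_{i=1}^L w_i(\mathbf x)g_i(\mathbf x),\tag{1}$$
where the $w_i$ are adjustable polynomials of degree at most $q$. The network of [1] has $q=1$ and $g_i(\mathbf x)=g(\mathbf a_i\cdot\mathbf x+b_i)$. The nodes are *logistic* if $g$ is $\sigma(u)=1/(1+e^{-u})$.

Let $\bar{\mathbf x}=(1,\mathbf x)$, and let $\bar{\mathbf x}^q$ be its $q$th power in the symmetric algebra of $\mathbf R^{n+1}$. Up to nonzero constants, the coordinates of $\bar{\mathbf x}^q$ are the monomials of degree at most $q$. The augmented hidden-layer output matrix $\mathbf G$ has rows $\mathbf g(\mathbf x_k)\otimes\bar{\mathbf x}_k^q$.

The layer *fits* the inputs $\mathbf x_1,\dots,\mathbf x_N$ if $\operatorname{rank}\mathbf G=N$, that is, if all targets can be learned. Otherwise there is a *dependency*, namely a vector $\boldsymbol\lambda\ne\mathbf 0$ with
$$\sum_{k=1}^N\lambda_k\,\mathbf g(\mathbf x_k)\otimes\bar{\mathbf x}_k^q=\mathbf 0.\tag{2}$$
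Allowing a small error does not help in that case, since the unit target $\boldsymbol\lambda/\|\boldsymbol\lambda\|$ is orthogonal to every achievable output.

Inputs are in *general position* if any $n+1$ or fewer of them are affinely independent. "Generic" means outside a set of measure zero. A nonzero analytic function is generically nonzero. In particular, $p$ linearly independent analytic functions have an invertible evaluation matrix at $p$ generic points. We also use three known results.

**Lemma 1.** [10, Part V, Problem 75] If real polynomials $p_0,\dots,p_{L-1}$ of degree at most $d$ are not all zero, then $\sum_jp_j(u)e^{ju}$ has fewer than $(d+1)L$ real zeros. Hence such sums take arbitrary values at any $(d+1)L$ or fewer distinct points. □

**Lemma 2.** [11, the case of double points] Let $q\ge3$, and take at most $(qn+1)/2$ points $\mathbf x_k$ in general position. Polynomials of degree at most $q$ take arbitrary values and gradients at these points. Equivalently, the sum of the subspaces $\bar{\mathbf x}_k^{q-1}\mathbf R^{n+1}$ is direct. □

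**Lemma 3.** [7] Let $d$ be a power of two, and let $\alpha(N)$ be the number of ones in the binary expansion of $N$. If a continuous map $\mathbf R^d\to\mathbf R^D$ sends any $N$ distinct points to linearly independent vectors, then $D\ge d(N-\alpha(N))+\alpha(N)$. □

## 3 Guaranteed Capacity and Line-Regular Layers

**Definition 1.** The *guaranteed capacity* $C_q(\mathbf g)$ is the largest $N$ such that $\mathbf g$, with output weights of degree $q$, fits every set of at most $N$ inputs in general position.

This number depends only on the linear span $\mathcal G$ of the nodes, and it is unchanged by an affine change of input coordinates. Our exact upper bound needs the following condition.

**Definition 2.** A layer is *line-regular* if there is a line $\mathbf x(t)=\mathbf x_0+t\mathbf v$ such that, for $\phi,\psi\in\mathcal G$, the identity $\phi(\mathbf x(t))+t\psi(\mathbf x(t))\equiv0$ implies $\phi=\psi=0$.

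**Lemma 4.** (a) Every logistic layer is line-regular.

(b) Let $g$ be real-analytic on $\mathbf R$ and not a polynomial. If the parameters $(\mathbf a_i,b_i)_{i\le L}$ have a joint density, the layer $g_i=g(\mathbf a_i\cdot\mathbf x+b_i)$ is line-regular with probability one.

*Proof.* (a) Since $\sigma(-u)=1-\sigma(u)$, the space $\mathcal G$ lies in the span of $1,\sigma(v_1),\dots,\sigma(v_p)$, where the affine functions $v_i$ are nonconstant and distinct up to sign. They remain so on a generic line. After changing signs, we have $v_i=\alpha_i(t-\tau_i)$ on this line, with $\alpha_i>0$ and distinct pairs $(\alpha_i,\tau_i)$.

Suppose that $\ell_0+\sum_i\ell_i\sigma(v_i)\equiv0$ for real affine functions $\ell_i(t)$. If some $\ell_i$ with $i\ge1$ is nonzero, choose such an $i$ with $\alpha_i$ largest. Its term has a pole at $\tau_i+\pi\sqrt{-1}/\alpha_i$, and no other term has a pole there. This is impossible, so all $\ell_i$ vanish, which proves (a).

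(b) We first record a fact about any finite-dimensional space $U'$ of analytic functions of $t$.

(∗) For fixed $\tau$ and $c$, the function $g(\alpha(t-\tau)+c)$ cannot lie in $U'$ for all $\alpha$ in an open interval.

Indeed, membership in $U'$ is expressed by linear relations among point values. These relations are analytic in $\alpha$, so they would hold for all $\alpha$. Differentiation at $\alpha=0$ would give $g^{(j)}(c)(t-\tau)^j\in U'$ for every $j$, although infinitely many $g^{(j)}(c)$ are nonzero.

Now let $U$ be another such space, and put $h=g(\alpha t+\beta)$. We claim that $h$ and $th$ are independent modulo $U$ for some $(\alpha,\beta)$. By (∗), $h\notin U+tU$ on a nonempty open set of parameters. If the claim fails, then $(t-\tau)h\in U$ on this set, for a unique and analytic $\tau=\tau(\alpha,\beta)$.

The operator $\partial_\alpha-t\partial_\beta$ annihilates $h$. Applying it to $(t-\tau)h$ gives $(t\tau_\beta-\tau_\alpha)h\in U+tU$. After subtracting $\tau_\beta(t-\tau)h$, we obtain $(\tau\tau_\beta-\tau_\alpha)h\in U+tU$, so $\tau_\alpha=\tau\tau_\beta$. Along a solution of $d\beta/d\alpha=-\tau$, both $\tau$ and $c=\alpha\tau+\beta$ are therefore constant. This contradicts (∗) for $U'=\{f:(t-\tau)f\in U\}$.

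By induction, the $2L$ functions $g(\alpha_it+\beta_i)$ and $tg(\alpha_it+\beta_i)$ are independent for some parameters. An evaluation determinant then shows that they are independent for generic parameters. Taking the first coordinate axis as the line proves (b). □

## 4 Main Results

We begin with the construction that will turn out to be optimal among logistic layers.

**Theorem 1.** Let $\mathbf a\ne\mathbf 0$, let $b_1,\dots,b_L$ be distinct, and let $g_i(\mathbf x)=\sigma(\mathbf a\cdot\mathbf x+b_i)$. Then
$$C_1(\mathbf g)\ge L+\max\{L,n\}.$$

*Proof.* Put $u=\mathbf a\cdot\mathbf x$, $z=e^u$ and $c_i=e^{-b_i}$, so that $g_i=z/(z+c_i)$. By partial fractions, $\mathcal G$ consists of the functions $zP(z)/\prod_i(z+c_i)$ with $\deg P<L$. Rescaling the rows of $\mathbf G$, we may take the nodes to be $e^{ju}$ for $0\le j<L$.

Consider a dependency on inputs in general position. Discard the inputs with $\lambda_k=0$, and let $N$ inputs remain. Group them by the value of $u$, and let $s$ be the number of groups. Each group lies in a hyperplane, so it has at most $n$ members and is affinely independent.

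If $s\le L$, a combination of the nodes equals one on a chosen group $B$ and zero on the others. Then (2) gives $\sum_{k\in B}\lambda_k\bar{\mathbf x}_k=\mathbf 0$, which is impossible. Thus $s>L$.

The $L$ vectors $(\lambda_ke^{ju_k})_{k\le N}$ are now linearly independent. By (2), they lie in the left null space of the matrix with rows $\bar{\mathbf x}_k$. That space has dimension $N-\min\{N,n+1\}$, so $N\ge L+n+1$.

Finally, suppose that $N\le2L$. The functions $e^{ju}$ and $ue^{ju}$ have the form (1), so Lemma 1 provides a network output equal to the indicator of any group. The $\lambda_k$ therefore sum to zero on each group, and each group has at least two members. This gives $N\ge2s>2L$, a contradiction. Hence also $N\ge2L+1$. □

*Remark 1.* For any one set of $L(n+1)$ inputs in general position, this layer has full rank for generic $\mathbf a$. This follows from a leading-term argument in the style of Draisma [12]. With the nodes $e^{ju}$, Laplace expansion writes $\det\mathbf G$ as a sum over ordered partitions $(B_0,\dots,B_{L-1})$ into blocks of size $n+1$. Each term is a nonzero constant times $\exp(\sum_jj\sum_{k\in B_j}u_k)$. When the $u_k$ are distinct, the sorted partition has the unique largest exponent, and it dominates as $\mathbf a$ is scaled up. For this layer, the loss in the next theorem is thus caused only by the order of the quantifiers.

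**Theorem 2.** Every line-regular layer satisfies
$$C_1(\mathbf g)\le L+\max\{L,n\}.\tag{3}$$
Consequently, the maximum of $C_1$ over logistic layers with $L$ nodes is exactly $L+\max\{L,n\}$. For the random layers of Lemma 4(b), inequality (3) holds with probability one.

*Proof.* We compress a set in general position toward a line. Compression preserves general position, while in the limit the nodes see only the position along the line.

Replacing the nodes by a basis of $\mathcal G$, we may assume that they are independent. Choose coordinates $\mathbf x=(t,\mathbf y)$, with $\mathbf y\in\mathbf R^{n-1}$, in which the line of Definition 2 is $\mathbf y=\mathbf 0$. Let $N=L+\max\{L,n\}+1$.

Choose generic $t_1,\dots,t_N$, and put $\mathbf h_k=\mathbf g(t_k,\mathbf 0)$. By line-regularity, any $L$ of the $\mathbf h_k$ form a basis of $\mathbf R^L$, and any $2L$ of the vectors $(\mathbf h_k,t_k\mathbf h_k)$ form a basis of $\mathbf R^{2L}$. Since $N>2L$, there is a vector $\boldsymbol\lambda^0$ with no zero entry such that
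$$\sum_k\lambda_k^0\mathbf h_k=\sum_k\lambda_k^0t_k\mathbf h_k=\mathbf 0.\tag{4}$$

Let $E=\{\mathbf e\in\mathbf R^N:\sum_k\lambda_k^0e_k\mathbf h_k=\mathbf 0\}$. Any $n+1$ coordinates of a vector in $E$ can be prescribed, because at least $L$ other coordinates remain.

Consider arrays $(\mathbf y_k)_{k\le N}$ whose $n-1$ coordinate columns belong to $E$. For each set of $n+1$ indices, the determinant of the rows $[1,t_k,\mathbf y_k^{\mathrm T}]$ is a nonzero polynomial on $E^{n-1}$: its first two columns are independent and the others are arbitrary. Hence there is such an array $(\mathbf y_k^0)$ for which the points $(t_k,\mathbf y_k^0)$ are in general position.

Define the $L\times(n+1)$ matrix
$$\Theta(\varepsilon,\boldsymbol\lambda,(\mathbf y_k))=\sum_k\lambda_k\,\mathbf g(t_k,\varepsilon\mathbf y_k)\,[1,t_k,\mathbf y_k^{\mathrm T}].$$
It vanishes at $(0,\boldsymbol\lambda^0,(\mathbf y_k^0))$, by (4) and the definition of $E$. At $\varepsilon=0$, its first two columns depend only on $\boldsymbol\lambda$, through a surjective linear map. With $\boldsymbol\lambda=\boldsymbol\lambda^0$ also fixed, its other columns are a surjective linear function of $(\mathbf y_k)$. The derivative in $(\boldsymbol\lambda,(\mathbf y_k))$ at this zero is therefore block triangular and surjective.

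For small $\varepsilon\ne0$, the implicit function theorem gives a nearby zero of $\Theta$. At this zero, $\boldsymbol\lambda\ne\mathbf 0$ and the points $(t_k,\mathbf y_k)$ are still in general position. So are their images $\mathbf x_k=(t_k,\varepsilon\mathbf y_k)$ under an invertible linear map. Multiplying the last $n-1$ columns of $\Theta$ by $\varepsilon$ yields (2) for these inputs.

This proves (3). The remaining assertions follow from Lemma 4 and Theorem 1. □

*Remark 2.* The line in Definition 2 can be perturbed so that no coordinate is constant on it. For small $\varepsilon$, the failing inputs then have pairwise different values in every coordinate, as required in [1].

To treat layers that are not line-regular, let $\mathcal H\ne0$ be the space of functions (1) with $q=1$. Let $T_{\mathbf x}\subset\mathcal H^*$ be spanned by the functionals $F\mapsto F(\mathbf x)$ and $F\mapsto\partial_jF(\mathbf x)$. Let $M$ be the least number of spaces $T_{\mathbf x}$ that span $\mathcal H^*$.

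The exchange step in the next proof is Ådlandsvik's stationarity argument, as presented in [13, Lemma 3.2]. We combine it with the fact that the restriction of $\mathcal H$ to a $d$-dimensional affine subspace has dimension at most $(d+1)L$.

**Lemma 5.** $2M\le2L+\min\{n,3L\}$.

*Proof.* We may assume that the nodes are independent. For a tuple $Y$ of points, let $U(Y)=\sum_{\mathbf y\in Y}T_{\mathbf y}$. By analyticity, its dimension is maximal for generic $Y$ of a given length. For a generic point $\mathbf x$ and a generic $j$-tuple $Y$, let $\delta_j$ be the dimension of $T_{\mathbf x}$ modulo $U(Y)$. Generic evaluations span $\mathcal H^*$, so
$$n+1\ge\delta_0\ge\delta_1\ge\dots\ge\delta_{M-1}>\delta_M=0.$$
Let $m$ be the largest index with $1\le m<M$ and $\delta_{m-1}=\delta_m$, or let $m=0$ if there is none. Put $\delta=\delta_m$ and $s=M-m-1$. The sequence decreases strictly from index $m$ to index $M$, so $s\le\delta-1$.

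Let $W$ be the subspace of functionals that lie in $U(Y)$ for almost every $m$-tuple $Y$. Considering a basis of $W$ shows that $W\subset U(Y)$ for generic $Y$.

We claim that a generic $T_{\mathbf x}$ has dimension $\delta$ modulo $W$. This is clear for $m=0$. For $m\ge1$, the equality $\delta_{m-1}=\delta_m$ says that deleting a point of a generic $Y$ does not change $T_{\mathbf x}\cap U(Y)$. Exchanging the points one at a time, we see that this intersection is the same for almost all $Y$. It therefore equals $T_{\mathbf x}\cap W$, which proves the claim.

Let $\mathcal H'\subset\mathcal H$ be the annihilator of $W$. Add $M$ generic spaces $T_{\mathbf y}$ to $W$ one after another. Each of the first $m+1$ raises the dimension by at least $\delta$, since it does so even modulo the sum of the other $m$, which contains $W$. The later increments are $\delta_{m+1}>\dots>\delta_{M-1}$. Hence
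$$\dim\mathcal H'\ge(m+1)\delta+s(s+1)/2.\tag{5}$$

By the claim, the map $F\mapsto(F(\mathbf x),\nabla F(\mathbf x))$ has generic rank $\delta$ on $\mathcal H'$. Let $F_0,F_1,\dots$ be a basis of $\mathcal H'$. Near a generic point, the map $(F_i/F_0)_{i\ge1}$ then has constant rank $\delta-1$. By the constant rank theorem, a transversal affine subspace $\Lambda$ of dimension $\delta-1$ meets all nearby fibers. A member of $\mathcal H'$ that vanishes on $\Lambda$ thus vanishes on an open set, and hence identically. It follows that $\dim\mathcal H'\le\delta L$. Together with (5), this gives $m+1\le L$ and
$$M\le L+s-\frac{s(s+1)}{2\delta}=L+\frac{\delta-1}{2}-\frac{(\delta-s)(\delta-s-1)}{2\delta}\le L+\frac n2.$$

For the other bound, suppose that $M=L+p$ with $p\ge1$. Since $m<L$, the increments $\delta_L,\dots,\delta_{M-1}$ decrease strictly. So $U(Y)$ has codimension at least $p(p+1)/2$ for a generic $L$-tuple $Y=(\mathbf y_j)$.

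Let $F=\sum_iw_ig_i$ be annihilated by $U(Y)$. If all $L^2$ numbers $w_i(\mathbf y_j)$ vanish, then $\sum_ig_i(\mathbf y_j)\nabla w_i=\mathbf 0$ for every $j$. The matrix $[g_i(\mathbf y_j)]$ is invertible, so all $w_i$ vanish. The codimension is therefore at most $L^2$. Thus $p^2<2L^2$, and $2p<3L$. □

**Theorem 3.** Every real-analytic layer satisfies
$$C_1(\mathbf g)\le2L+n+\min\{n,3L\}.$$
This bound is at most twice $L+\max\{L,n\}$, and it exceeds that number by at most $4\min\{L,n\}$.

*Proof.* The case $\mathcal H=0$ is trivial. Otherwise, take $P=M+\lfloor(n+1)/2\rfloor$ generic points, so that the spaces $T_{\mathbf x}$ at any $M$ of them span $\mathcal H^*$. List each point twice, with weights $1$ and $-1$. This gives a zero of the map
$$\Psi((\lambda_k,\mathbf x_k)_{k\le2P})=\Big(F\mapsto\sum_k\lambda_kF(\mathbf x_k)\Big)\in\mathcal H^*.$$

At this zero, the derivative of $\Psi$ in $(\lambda_k,\mathbf x_k)$ has image $T_{\mathbf x_k}$. Any set $I$ of $n+1$ indices contains both copies of at most $\lfloor(n+1)/2\rfloor$ points. Hence the derivative in the variables outside $I$ is already surjective.

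Near this zero, $\Psi^{-1}(0)$ is therefore a manifold, and its projection to $(\mathbf x_k)_{k\in I}$ is a submersion for every $I$. Affine independence of the points indexed by $I$ holds on an open dense subset of the manifold. Intersecting these finitely many subsets gives a dependency on $2P\le2M+n+1$ inputs in general position. Thus $C_1(\mathbf g)\le2M+n$, and Lemma 5 completes the proof. □

We next show that higher degrees remove this limitation. Let $\mathcal P_N$ be the space of polynomials on $\mathbf R^n$ of degree less than $N$. They take arbitrary values at any $N$ distinct points. The following lemma is the usual dimension count for regular maps (see [8, Section 3.1]), with several equations for each node.

**Lemma 6.** Let $\Sigma$ be a semialgebraic set of $K$-tuples of distinct points, where $K\le N$. Suppose that the vectors $\bar{\mathbf x}_k^q$ span a space of dimension $h$ for every tuple in $\Sigma$, and that $\dim\Sigma+K\le hL$. Then a generic $\mathbf g\in\mathcal P_N^L$ has no dependency with all entries nonzero on any tuple of $\Sigma$.

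*Proof.* Fix a tuple and a unit vector $\boldsymbol\lambda$ with no zero entry. Equation (2) imposes $h$ independent linear conditions on each node. The semialgebraic set of failing layers thus has dimension at most $\dim\mathcal P_N^L-hL+\dim\Sigma+K-1$, which is less than $\dim\mathcal P_N^L$. □

**Theorem 4.** Let $q\ge2$. Every layer satisfies $C_q(\mathbf g)\le(qn+1)L$. Conversely, let $L\ge n+2$ and
$$N=\begin{cases}(n+1)\lfloor(L-n)/2\rfloor,&q=2,\\[2pt](L-n)\lfloor(qn+1)/2\rfloor,&q\ge3.\end{cases}$$
Then a generic $\mathbf g\in\mathcal P_N^L$ satisfies $C_q(\mathbf g)\ge N$. In particular, the best guaranteed capacity is at least $qnL/8$ when $L\ge2n+2$.

*Proof.* Distinct points on the curve $(t,t^2,\dots,t^n)$ are in general position. On this curve, the output weights are polynomials in $t$ of degree at most $qn$. This proves the upper bound.

For the converse, discard the zero entries of a dependency and reorder the inputs. It then suffices to verify the hypothesis of Lemma 6 for the following sets $\Sigma$, where $h\le K\le N$. A tuple belongs to $\Sigma$ if it is in general position and $\bar{\mathbf x}_1^q,\dots,\bar{\mathbf x}_h^q$ form a basis of $H=\operatorname{span}\{\bar{\mathbf x}_k^q:k\le K\}$.

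Take a tuple on a smooth stratum of $\Sigma$ of maximal dimension, and put
$$E_k=\{\boldsymbol\eta\in\mathbf R^{n+1}:\bar{\mathbf x}_k^{q-1}\boldsymbol\eta\in H\}.$$
Let $(\boldsymbol\xi_k)$ be a tangent vector to the stratum with $\boldsymbol\xi_1=\dots=\boldsymbol\xi_h=\mathbf 0$. Differentiating the relations $\bar{\mathbf x}_k^q=\sum_{j\le h}c_{kj}\bar{\mathbf x}_j^q$ gives $(0,\boldsymbol\xi_k)\in E_k$. Since $\bar{\mathbf x}_k\in E_k$ has first coordinate one, $\boldsymbol\xi_k$ is confined to a space of dimension $\dim E_k-1$. Therefore
$$\dim\Sigma+K\le nh+\sum_k\dim E_k.\tag{6}$$
It remains to bound the last sum by $(L-n)h$.

For $q\ge3$, divide the inputs into at most $L-n$ groups, each of size at most $\lfloor(qn+1)/2\rfloor$. Within a group, the sum of the subspaces $\bar{\mathbf x}_k^{q-1}E_k\subset H$ is direct by Lemma 2. Each group thus contributes at most $h$.

For $q=2$, divide the inputs into at most $\lfloor(L-n)/2\rfloor$ affinely independent groups. For a group $B$, consider the linear map
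$$\bigoplus_{k\in B}E_k\to H\oplus H,\qquad(\boldsymbol\eta_k)\mapsto\Big(\sum_{k\in B}\bar{\mathbf x}_k\boldsymbol\eta_k,\ \sum_{k\in B}k\,\bar{\mathbf x}_k\boldsymbol\eta_k\Big).$$
Extend $(\bar{\mathbf x}_k)_{k\in B}$ to a basis of $\mathbf R^{n+1}$, and let $A_{kj}$ be the coordinates of $\boldsymbol\eta_k$ in this basis. If the first sum vanishes, then $A_{kj}=0$ for $j\notin B$, and $A_{kj}=-A_{jk}$ for $j\in B$. If the second also vanishes, then $(k-j)A_{kj}=0$ for $j\in B$. The map is therefore injective, and each group contributes at most $2h$.

In both cases (6) is at most $hL$, so Lemma 6 applies. □

Finally, we drop general position. Let $L^*(N,n)$ be the least size of a real-analytic layer that fits every set of $N$ distinct inputs with affine output weights.

**Theorem 5.** For $N\ge2$,
$$\max\Big\{\frac N2,\ \frac{n+1}{n+3}N-\log_2(N+1),\ (n+1)\Big(1-\frac1{\lfloor N/2\rfloor}\Big)\Big\}\le L^*(N,n)\le N+n-1.$$
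Hence $L^*$ has order $N+n$ for $N\ge4$. Moreover, $L^*/(N+n)\to1$ when $N,n\to\infty$ and $N/n$ tends to zero or infinity.

*Proof.* For the upper bound, let $\Sigma$ consist of the $K$-tuples of distinct points whose first $h$ members form an affine basis of their affine hull. Then
$$\dim\Sigma+K\le nh+(K-h)(h-1)+K=h(n+K-h+1).$$
This is at most $h(N+n-1)$ for $K\le N$, because $h=1$ forces $K=1$. Lemma 6 with $q=1$ gives the required layer.

Now let $\mathbf g$ fit every set of $N$ distinct inputs. On a $d$-dimensional affine subspace, the rows of $\mathbf G$ define an $N$-regular map into a space of dimension $(d+1)L$. Taking $d=1$ gives $L\ge N/2$. Taking the largest power of two $d\le n$, Lemma 3 gives $L\ge dN/(d+1)-\alpha(N)$. Since $d\ge(n+1)/2$ and $\alpha(N)\le\log_2(N+1)$, the second bound follows.

For the third bound, we may assume that $L\le n$. Choose an open set on which some node, say $g_1$, does not vanish and the map $(g_i/g_1)_{i\ge2}$ has constant rank. A fiber $Z$ of this map is a manifold of dimension $e\ge n-L+1$. All vectors $\mathbf g(\mathbf x)$ with $\mathbf x\in Z$ are proportional, so any $N$ distinct points of $Z$ must be affinely independent.

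We apply the argument of [6] to $Z$. Let $\mathbf x_1,\dots,\mathbf x_p$, with $p=\lfloor N/2\rfloor$, range over disjoint open subsets of $Z$, and let $\mu_1,\dots,\mu_p>0$. The map $(\mu_j,\mathbf x_j)_j\mapsto\sum_j\mu_j\bar{\mathbf x}_j$ is continuous and injective. Invariance of domain gives $p(e+1)\le n+1$, which implies the third bound. □

## 5 Conclusions

The $(n+1)$-fold capacity of affine output weights cannot be made uniform over inputs in general position. The best logistic layer guarantees exactly $L+\max\{L,n\}$ samples, and no analytic layer guarantees more than twice as many. Quadratic weights already permit a guarantee of order $nL$ when $L\ge2n+2$. For arbitrary distinct inputs, affine weights reduce the size of a fixed hidden layer from order $nN$ to order $N+n$.

Two questions remain. We have proved the exact bound (3) only for line-regular layers, and we do not know whether it holds for all analytic layers. The constructions in Theorems 4 and 5 use polynomial nodes, and we have not determined what logistic nodes achieve in those settings.
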